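# Learning Weakly Communicating Average-Reward CMDPs with Unknown Spans: Lower Bounds and the Exact Role of the Dual Span

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider weakly communicating average-reward constrained Markov decision processes (CMDPs) in which the learner is not told the bias spans of an optimal policy. The $\widetilde{\mathcal O}(T^{2/3})$ guarantee of Yu, Baek and Lee (2026) takes these spans as input. Its violation bound is also linear in a second quantity, the span $\sigma$ of the optimal Lagrangian bias. We determine how far this dependence can be reduced when the input is withheld.

Let $h$ bound the spans of an optimal policy and let $\gamma$ be the Slater constant. Among learners whose regret is at most $\rho h$ simultaneously for all $h$, the best possible violation is

$$\sqrt{hT}+\min\Big\{\frac{T}{\sqrt\rho},\ \Big(\frac{\sigma T^2}{\rho}\Big)^{1/3},\ \sqrt{\frac{\sigma T}{\rho}}+\frac{T}{\gamma\rho}\Big\},$$

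up to logarithmic factors, for a fixed number of states and actions. The lower bound uses four-state communicating CMDPs, so it also applies to linear CMDPs. It is matched by a tabular algorithm, not claimed to be efficient, that receives none of $h,\sigma,\gamma$.

In particular, if $\sigma$ may not appear, then $hT^{2/3}$ is the best joint bound linear in $h$, even with $\gamma=1/2$. If $\sigma$ may appear, then regret $h\sqrt T$ is compatible with violation $(h^{1/2}+\sigma^{1/3})\sqrt T$ without any Slater condition, and the exponent $1/3$ is optimal.

## 1 Introduction

A controller that runs indefinitely often has to earn reward while keeping a second long-run average above a threshold. Average-reward CMDPs are the standard model for this task (Altman, 1999). When the dynamics are unknown, a learner is judged by its regret and its cumulative constraint violation over $T$ steps.

Under the weakly communicating assumption, guarantees are expressed through the bias spans of an optimal policy, which we summarize by the *primal span* $h$. In the tabular setting, Chen, Jain and Luo (2022) obtained $\widetilde{\mathcal O}(T^{2/3})$ bounds efficiently and $\widetilde{\mathcal O}(\sqrt T)$ bounds inefficiently. Yu, Baek and Lee (2026) proved strong duality over stationary policies and used it to obtain $\widetilde{\mathcal O}(T^{2/3})$ bounds for linear CMDPs. Yu, Bae and Lee (2026) then gave an efficient tabular algorithm with $\widetilde{\mathcal O}(\sqrt T)$ bounds.

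The last two results share two features. The algorithm must be given the primal spans, and the violation bound contains a multiple of $\sigma\sqrt T$, where $\sigma=\mathrm{sp}(v^*_{\lambda^*})$ is what we call the *dual span*. Each feature looks like an artifact. Without constraints, knowledge of the span affects only lower-order terms (Boone and Zhang, 2024; Zamir, Zurek and Chen, 2026). With known spans, the bounds of Chen, Jain and Luo do not involve $\sigma$.

We show that the two features cannot both be removed at the $\sqrt T$ rate, and we compute the exact trade-off. Define

$$F=F(\sigma,\gamma,\rho,T)=\min\Big\{\frac{T}{\sqrt\rho},\ \Big(\frac{\sigma T^2}{\rho}\Big)^{1/3},\ \sqrt{\frac{\sigma T}{\rho}}+\frac{T}{\gamma\rho}\Big\},\tag{1}$$

where division by zero gives $+\infty$. We make two contributions.

- **Lower bound.** A learner with regret at most $\rho h$ for all $h$ must suffer violation $\Omega(\sqrt{hT}+F)$ (Theorem 1). Hence no learner that lacks the spans has $\mathrm{poly}(h)\sqrt T$ regret and violation, even with a known Slater constant $1/2$. A bound that is linear in $h$ and free of $\sigma$ must grow like $T^{2/3}$ (Corollary 1).

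- **Matching algorithm.** One span-regularized algorithm attains all three regimes of (1) (Theorem 2). It needs no Slater condition, and at the $\sqrt T$ rate it replaces $\sigma$ by $\sigma^{1/3}$. On ergodic CMDPs the term $F$ disappears (Corollary 3). For learners that lack the spans, this proves a separation of $\sqrt T$ against $T^{2/3}$ between ergodic and communicating CMDPs.

Appendix A discusses earlier work and the sources of our techniques.

## 2 Preliminaries

**Average-reward CMDP.** We use the model of Yu, Baek and Lee (2026). A CMDP $\mathcal M=(\mathcal S,\mathcal A,P,r,g,b)$ has $S$ states, $A$ actions, functions $r,g:\mathcal S\times\mathcal A\to[0,1]$ and a threshold $b\in[0,1]$. The kernel $P$ is weakly communicating (Puterman, 1994). Write $J_r^\pi,J_g^\pi$ for the gains of a stationary policy $\pi$, and let

$$J^*=\sup\{J^\pi_r(s_1):J_g^\pi(s_1)\ge b\}.$$

The learner knows $T$ and all the data except $P$. It follows one trajectory from $s_1$. With $r_t=r(s_t,a_t)$ and $g_t=g(s_t,a_t)$,

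$$\mathrm{Regret}(T)=\sum_{t=1}^T(J^*-r_t),\qquad \mathrm{Violation}(T)=\sum_{t=1}^T(b-g_t).$$

We write $\mathrm{sp}(v)=\max v-\min v$ and $[x]_+=\max\{x,0\}$. With one-hot features, every such CMDP is a linear CMDP of dimension $SA$.

**Primal span.** As in the works above, we assume the following.

**Assumption 1.** There is an optimal stationary policy $\pi^*$ whose gains $J^*$ and $J_g^*\ge b$ do not depend on the initial state.

The bias functions of $\pi^*$ then satisfy

$$v_r^*(s)+J^*=\sum_a\pi^*(a|s)(r+Pv_r^*)(s,a),\qquad v_g^*(s)+J_g^*=\sum_a\pi^*(a|s)(g+Pv_g^*)(s,a).\tag{2}$$

For $h\ge1$, the CMDP has *primal span at most $h$* if some such policy has $\mathrm{sp}(v_r^*),\mathrm{sp}(v_g^*)\le h$.

**Dual span.** A *dual pair* consists of $\lambda^*\ge0$ and $v:\mathcal S\to\mathbb R$ with

$$r(s,a)+\lambda^*(g(s,a)-b)+Pv(s,a)-v(s)\le J^*\qquad\text{for all }(s,a).\tag{3}$$

Theorem 1 of Yu, Baek and Lee (2026) states that a feasible weakly communicating CMDP has a multiplier $\lambda^*\ge0$ for which the optimal gain of $r+\lambda^*(g-b)$ equals $J^*$. By the Bellman optimality equation, a dual pair therefore exists, and $v$ is their $v^*_{\lambda^*}$. The CMDP has *dual span at most $\sigma$* if some dual pair has $\mathrm{sp}(v)\le\sigma$.

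The CMDP has *Slater constant $\gamma$* if some stationary policy has $J_g^\pi(s_1)\ge b+\gamma$. Averaging (3) along this policy gives $\lambda^*\le1/\gamma$. We allow $\gamma=0$, which means feasibility alone. Let $\mathcal C(h,\sigma,\gamma)$ be the class of CMDPs with primal span at most $h$, dual span at most $\sigma$ and Slater constant $\gamma$.

**Adaptive learners.** A learner is *$\rho$-adaptive* if, for every $h\ge1$, its expected regret is at most $\rho h$ on every CMDP of primal span at most $h$. For constant $\gamma$, the regret bound of Yu, Baek and Lee corresponds to $\rho\approx T^{2/3}$. A $\sqrt T$ rate corresponds to $\rho\approx\sqrt T$. The requirement is vacuous for $h\ge T/\rho$.

## 3 Lower bound

**Theorem 1.** *Let $\rho,\sigma\ge1$, $\gamma\in[0,1/2]$ and $1\le h\le T/(16\rho)$. For every $\rho$-adaptive learner, there is a communicating CMDP in $\mathcal C(h,\sigma,\gamma)$ with four states and two actions on which*

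$$\mathbb E[\mathrm{Violation}(T)]_+\ge2^{-17}\big(\sqrt{hT}+F\big).$$

*If $F\ge256\sqrt T$, there is such a CMDP with $v_r^*=v_g^*=0$ on which the signed violation satisfies $\mathbb E\,\mathrm{Violation}(T)\ge2^{-16}F$.*

Here $\mathbb E[\cdot]_+$ is the expectation of the positive part. The proof uses adaptivity only on CMDPs of dual span at most $1$ and Slater constant $\gamma$. Telling the learner $\sigma$ and $\gamma$ therefore does not help. The theorem also limits high-probability guarantees with logarithmic dependence on the failure probability $\delta$, by taking $\delta=1/T$.

**Corollary 1.** *Let $a>0$. Suppose that, for every $h\ge1$, a learner has expected regret and expected violation at most $Bh^a$ on all four-state, two-action communicating CMDPs with primal span at most $h$ and Slater constant $1/2$. Then*

$$B\ge T^{(1+a)/(1+2a)}/256.$$

For $a=1$ the exponent is $2/3$, and for every $a$ it exceeds $1/2$.

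### 3.1 Challenges and techniques: lower bound

Consider a profitable policy whose constraint values decorrelate over $H$ steps. In $T$ steps, the learner cannot tell whether it is exactly feasible or infeasible by about $\sqrt{H/T}$. If the extra reward per step is of order $\rho H/T$, a $\rho$-adaptive learner has to use this policy. In the infeasible case it then incurs violation of order $U=\sqrt{HT}$.

This is informative only if the infeasible instance has *small* primal span, and the Slater condition works against that. Mixing the profitable policy with a little of the Slater policy restores feasibility, so the optimal policy tends to inherit the span $H$. We prevent this in two ways.

1. The profit is repaid by a slow and costly return path. This needs dual span of order $\rho H$, which allows $U\approx\sqrt{\sigma T/\rho}$.
2. The Slater action is expensive enough to cancel the profit. This needs a multiplier $\lambda\approx\rho\sqrt{H/T}\lesssim1/\gamma$ and dual span $\lambda H$. It allows $U\approx\min\{T/(\gamma\rho),(\sigma T^2/\rho)^{1/3}\}$.

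One family of CMDPs contains both mechanisms.

**Construction.** Fix $H\in[1,T]$, $\Delta\in(0,1/4]$ and $\gamma\in(0,1/2]$. Put

$$\epsilon=\tfrac18\sqrt{H/T},\qquad\kappa=\frac1{8T},\qquad\eta=\frac1{400T^2}.$$

Fix also $0\le\lambda\le\min\{2\Delta/\epsilon,\,1/(2\gamma)\}$, and let $\mu=\Delta-\lambda\epsilon/2\in[0,\Delta]$. The states are $x,y,z,w$, the actions are $0,1$, the initial state is $x$, and $b=1/2$.

| $(s,a)$ | $r$ | $g$ | next state |
|---|---|---|---|
| $(x,0),(y,0)$ | $1/2$ | $1/2$ | $s$ |
| $(z,0)$ | $1/2$ | $1/2$ | $w$ with probability $\eta$, otherwise $z$ |
| $(w,0)$ | $1/2$ | $1/2$ | $z$ |
| $(x,1)$ | $1/2+\Delta$ | $0$ | drawn from $\nu$ with probability $1/H$, otherwise $x$ |
| $(y,1)$ | $1/2+\Delta$ | $1$ | drawn from $\nu$ with probability $1/H$, otherwise $y$ |
| $(z,1)$ | $1/2-\mu$ | $1/2$ | uniform on $\{x,y\}$ with probability $p$, otherwise $z$ |
| $(w,1)$ | $1/2-\lambda\gamma$ | $1/2+\gamma$ | $w$ |

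Here

$$\nu(z)=\kappa H,\qquad \nu(x)=\frac{1-\kappa H+\beta}{2},\qquad \nu(y)=\frac{1-\kappa H-\beta}{2}.$$

The instance $\mathcal M_0$ has $(\beta,p)=(\epsilon,\kappa)$, and $\mathcal M_1$ has $(\beta,p)=(0,1)$. They differ only in their kernels.

**Lemma 1.** *Both instances are communicating and have Slater constant $\gamma$. Moreover:*

1. *$\mathcal M_0$ has an optimal policy with constant gains and $v_r^*=v_g^*=0$. Its dual pair is unique up to adding a constant to $v$. The dual span is $8\Delta T$ if $\lambda=0$, and $\lambda H$ if $\lambda=2\Delta/\epsilon$.*
2. *$\mathcal M_1\in\mathcal C(H,1,\gamma)$, and its optimal value is at least $1/2+\Delta(1-2\kappa)$.*

Write $\mathbb E_i$ for expectation in $\mathcal M_i$.

**Lemma 2.** *If a learner has $\mathbb E_1\mathrm{Regret}(T)\le\Delta T/4$, then*

$$\mathbb E_0\,\mathrm{Violation}(T)\ge\frac{\sqrt{HT}}{256}\qquad\text{and}\qquad\mathbb E_1[\mathrm{Violation}(T)]_+\ge\frac{\sqrt{HT}}{256}.$$

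Theorem 1 and Corollary 1 follow by choosing $H$, $\Delta$ and $\lambda$. The proofs are in Appendix B.

## 4 Matching algorithm for unknown spans

### 4.1 Challenges and techniques: upper bound

Our algorithm selects an optimistic model together with a trial span $H$, and charges $\rho H/T$ per step for this span. The charge gives regret about $\rho h$. The difficulty is the violation: the algorithm may select $H\gg h$, and the direct bound on its violation is then $\sqrt{HT}$.

We use the dual pair in two ways. First, the algorithm selects a large span only when it expects to earn more than $J^*$, and (3) limits how long this can continue. Applying the Azuma–Hoeffding inequality here would lose $\sigma\sqrt T$. We lose only $\widetilde{\mathcal O}(\sigma)$, because the Lagrangian supermartingale never falls far along our trajectories, and so cannot rise far.

That argument weakens as $\lambda^*$ grows. For large $\lambda^*$, however, $v/\lambda^*$ nearly satisfies a Bellman inequality for $g$ alone. Its direction is opposite to that of the inequality satisfied by the optimistic constraint bias. In the difference of the two functions, $g$ cancels. This lets us bound the variance of the optimistic bias through $\sigma/\lambda^*$ in place of $H$. The exponent $1/3$ arises where the two arguments meet.

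### 4.2 Proposed algorithm

Let $D^2(p,q)=\sum_s(\sqrt{p(s)}-\sqrt{q(s)})^2$. Put $L=\log(8SAT/\delta)$ and $\iota=S\log(T+1)+L$.

**Algorithm 1 (span-regularized constrained UCRL).** The inputs are $T,\rho,\delta$. Repeat the following epoch until $T$ steps have been taken.

1. Compute the visit counts $N(s,a)$ and the empirical kernel $\widehat P$, which is uniform at unvisited pairs.
2. Maximize $J-\rho H/T$ over kernels $\widetilde P$, stationary policies $\pi$, numbers $J\in[0,1]$ and $H\in[1,T]$, and functions $u_r,u_g:\mathcal S\to[0,H]$. The constraints, for all $s$ and $a$, are

$$\begin{aligned}
&D^2\big(\widetilde P(\cdot|s,a),\widehat P(\cdot|s,a)\big)\le\iota/(N(s,a)\vee1),\\
&u_r(s)+J\le\textstyle\sum_{a'}\pi(a'|s)(r+\widetilde Pu_r)(s,a'),\\
&u_g(s)+b\le\textstyle\sum_{a'}\pi(a'|s)(g+\widetilde Pu_g)(s,a').
\end{aligned}\tag{4}$$

3. Follow $\pi$ until some pair $(s,a)$ has been played $N(s,a)\vee1$ times in this epoch.

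The feasible set in Step 2 is compact. If it is empty, the algorithm uses arbitrary values in the stated ranges.

**Theorem 2.** *Let $\rho\ge\sqrt T$ and $\delta\in(0,1)$. Consider a CMDP with primal span at most $h$ and a dual pair $(\lambda^*,v)$ with $\mathrm{sp}(v)\le\sigma$. With probability at least $1-\delta$, Algorithm 1 satisfies*

$$\mathrm{Regret}(T)\le\rho h+\widetilde{\mathcal O}\big(S^2A\,(h+T/\rho)\big),$$

$$\mathrm{Violation}(T)\le\widetilde{\mathcal O}\Big(S^2A\Big(\sqrt{hT}+\min\Big\{\frac T{\sqrt\rho},\ \sqrt{\frac{\sigma T}\rho}+\frac{\lambda^*T}\rho,\ \sqrt{\frac{\sigma T}{\lambda^*}}\Big\}\Big)\Big).\tag{5}$$

*Here $\widetilde{\mathcal O}$ hides only absolute constants and powers of $L$. If the Slater constant is $\gamma\ge0$, the minimum in (5) is at most $2F$.*

Together with Theorem 1, this identifies the optimal violation.

**Corollary 2.** *Fix $S\ge4$ and $A\ge2$, and restrict attention to CMDPs with at most $S$ states and $A$ actions. There is a constant $c=c(S,A)$ with the following property. For $T\ge2$, $\rho\ge c\sqrt T\log T$, $1\le h\le T/(16\rho)$, $\sigma\ge1$ and $\gamma\in[0,1/2]$,*

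$$\inf_{\rho\text{-adaptive learners}}\ \sup_{\mathcal M\in\mathcal C(h,\sigma,\gamma)}\mathbb E[\mathrm{Violation}(T)]_+=\widetilde\Theta\big(\sqrt{hT}+F\big).$$

*One learner attains this rate for all $h,\sigma,\gamma$ at once.*

For $\rho=\widetilde\Theta(\sqrt T)$, the optimal violation is, up to logarithms,

$$\sqrt{hT}+\min\big\{T^{3/4},\ \sigma^{1/3}\sqrt T,\ \sigma^{1/2}T^{1/4}+\sqrt T/\gamma\big\}.$$

Thus $\sigma^{1/3}\sqrt T$ is attainable without a Slater condition, and no smaller power of $\sigma$ holds uniformly in $\gamma$. For $\rho=T^{2/3}$, Theorem 2 bounds both regret and violation by $\widetilde{\mathcal O}(S^2A\,hT^{2/3})$ for all $\sigma$ and $\gamma$. This matches Corollary 1 with $a=1$.

**Corollary 3.** *Suppose that the optimal policy with spans at most $h$ induces an irreducible chain, as it does in an ergodic CMDP. With probability at least $1-\delta$, Algorithm 1 with $\rho=\sqrt T$ has regret $\widetilde{\mathcal O}(S^2A\,h\sqrt T)$ and violation $\widetilde{\mathcal O}(S^2A\sqrt{hT})$. No Slater condition is needed.*

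**Comparisons with prior works.** The table omits logarithms and the dependence on the size of the model.

| | Inputs | Regret | Violation |
|---|---|---|---|
| Yu, Baek and Lee (2026) | spans, $\gamma$ | $hT^{2/3}/\gamma$ | $hT^{2/3}+\gamma\sigma\sqrt T$ |
| Yu, Bae and Lee (2026) | spans, $\gamma$ | $h^2\sqrt T/\gamma$ | $(h^2+\sigma)\sqrt T$ |
| Algorithm 1, $\rho=\sqrt T$ | none | $h\sqrt T$ | $(h^{1/2}+\sigma^{1/3})\sqrt T$ |
| Algorithm 1, $\rho=T^{2/3}$ | none | $hT^{2/3}$ | $\sqrt{hT}+T^{2/3}$ |

The first two algorithms run in polynomial time, and the first handles linear CMDPs. Algorithm 1 is tabular and solves a nonconvex program. Its purpose is to show that Theorem 1 is sharp.

If $h$ is known, one can fix $H=h$ in Step 2. Lemma 3 below then gives $\widetilde{\mathcal O}(S^2A\sqrt{hT})$ regret and violation. The term $F$ is therefore entirely the price of not knowing $h$.

### 4.3 Outline of analysis

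We may assume $h\le T$, since otherwise Theorem 2 is trivial. Throughout, $C$ denotes an absolute constant that may change from line to line. A subscript $t$ denotes the solution of (4) in force at step $t$, and $\mathcal F_t$ is the history up to and including $s_t$. Define

$$\Gamma=S^2AL^2,\qquad\bar H=h+T/\rho\le2\sqrt{hT},\qquad X=\sum_{t=1}^TH_t.$$

For a sequence of $\mathcal F_t$-measurable functions $y_t$, let

$$W(y)=\sum_{t=1}^T\mathrm{Var}\big(y_t(s_{t+1})\mid\mathcal F_t\big).$$

For $\circ\in\{r,g\}$, put

$$E_\circ=\sqrt{\Gamma\,(W(u_\circ)+T)}+\Gamma\bar H.$$

Lemmas 3–5 hold on one event of probability at least $1-\delta$, defined in Appendix C.1.

**Step 1: Bounds on every interval.**

**Lemma 3.** *We have $H_t\le\bar H$ for all $t$. For every interval $I\subseteq[T]$,*

$$\sum_{t\in I}(J^*-r_t)\le\rho h-\frac\rho T\sum_{t\in I}H_t+CE_r,\qquad\sum_{t\in I}(b-g_t)\le CE_g.\tag{6}$$

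*Moreover,*

$$E_r,E_g\le C\big(\sqrt{\Gamma X}+\Gamma\bar H\big).\tag{7}$$

This gives the regret bound and the first entry of the minimum in (5).

**Step 2: The dual pair limits the selected spans.**

**Lemma 4.** $\displaystyle X\le C\Gamma L^2hT+CL\,\frac T\rho\,(\sigma+\lambda^*E_g).$

Substituting this into (7) gives the second entry.

**Step 3: A large multiplier limits the variance.**

**Lemma 5.** *If $\lambda^*\ge1$ and $\sigma/\lambda^*\le T$, then $E_g\le C\Gamma L\sqrt{(h+\sigma/\lambda^*)\,T}$.*

This gives the third entry.

## 5 Conclusion

We determined the optimal violation of learners that adapt to the primal span, for fixed numbers of states and actions. Strict feasibility does not make $\mathrm{poly}(h)\sqrt T$ guarantees possible for such learners. A bounded dual span does, with or without strict feasibility. The quantity $\mathrm{sp}(v^*_{\lambda^*})$ of Yu, Baek and Lee is thus intrinsic to the problem once the spans are unknown.

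The lower bounds are minimax statements, with instances that depend on $T$. We have not optimized the dependence on $S$ and $A$. We leave open whether the same trade-off is attainable in polynomial time, and whether it is attainable for linear CMDPs with no dependence on $S$.

## Appendix A. Related work

**Average-reward CMDPs.** Besides the works in the introduction, Ghosh, Zhou and Shroff (2023) study linear CMDPs. Wei, Li and Yang (2025) prove upper and lower bounds with a generative model. The use of (3) to bound the regret from below is due to Yu, Baek and Lee (2026, Lemma 7), and our Step 2 refines it.

**Lower bounds and adaptation.** The closest result on unknown spans is that of Zamir, Zurek and Chen (2026). They show that, without constraints, not knowing the span forces a lower-order term quadratic in the span. In our problem it changes the exponent of $T$.

The slowly switching pair of states in our construction goes back to Jaksch, Ortner and Auer (2010). Testing a feasible instance against a slightly infeasible one is a standard argument. For example, Aggarwal (2026, Proposition 3.3) uses it for a regret–violation trade-off with noisy constraints. Our addition is to embed this test in a strictly feasible CMDP with zero primal bias and a prescribed dual pair.

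**Algorithmic techniques.** Algorithm 1 combines the span penalty of REGAL (Bartlett and Tewari, 2009), the span-constrained optimism of Chen, Jain and Luo (2022), and the epochs of Jaksch, Ortner and Auer (2010). Lemma 7 is a total-variance argument in the style of Azar, Osband and Munos (2017). The variance of a difference between optimistic and true value functions is also used by Zhang, Ji and Du (2021) and by Zamir, Zurek and Chen (2026). Lemma 5 applies this idea to a different pair: the optimistic constraint bias and the rescaled Lagrangian bias. Lemma 6 is standard, and Lemma 8 is a gambler's-ruin estimate.

## Appendix B. Missing proofs for Section 3

Let $\chi(x)=1$, $\chi(y)=-1$ and $\chi(z)=\chi(w)=0$. Let $R=\{(x,1),(y,1)\}$. On $R$ we have $P\chi=(1-1/H)\chi+\beta/H$ and $2(b-g)=\chi$. At every other pair, $P\chi=\chi$. Hence, at all state–action pairs,

$$2(b-g)=\beta\,\mathbf 1_R+H(\chi-P\chi)-2\gamma\,\mathbf 1_{\{(w,1)\}}.\tag{8}$$

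### B.1 Proof of Lemma 1

Since $\kappa H\le1/8$ and $\epsilon\le1/8$, the distribution $\nu$ gives positive mass to $x$, $y$ and $z$. From $z$ one can reach $x$ and $w$, and from $w$ one can reach $z$. Both instances are therefore communicating. The policy that plays $0$ at $z$ and $1$ elsewhere is absorbed at $w$, so its constraint gain is $b+\gamma$.

*The instance $\mathcal M_0$.* Define

$$v=\frac\mu\kappa\,\mathbf 1_{\{x,y\}}-\frac{\lambda H}2\chi.$$

The function $P\mathbf 1_{\{x,y\}}-\mathbf 1_{\{x,y\}}$ equals $-\kappa$ on $R$, equals $\kappa$ at $(z,1)$, and vanishes elsewhere. With (8), this gives

$$\lambda(g-b)+Pv-v=-\Delta\mathbf 1_R+\mu\mathbf 1_{\{(z,1)\}}+\lambda\gamma\mathbf 1_{\{(w,1)\}}=\tfrac12-r.$$

So every stationary policy satisfies $J_r^\pi+\lambda(J_g^\pi-b)=1/2$, and every feasible one has $J_r^\pi\le1/2$. The policy that always plays $0$ receives $r=g=1/2$ at every step. It is thus optimal, with zero biases. Also $(\lambda,v)$ is a dual pair. Its span is $\Delta/\kappa=8\Delta T$ when $\lambda=0$, and $\lambda H$ when $\mu=0$.

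For uniqueness, let $(\lambda',v')$ be another dual pair. Averaging (3) gives $(\lambda'-\lambda)(J_g^\pi-b)\le0$ for all $\pi$. The Slater policy has $J_g^\pi>b$. By (8), the policy that always plays $1$ has $J_g^\pi(x)<b$. Hence $\lambda'=\lambda$. It follows that $P(v'-v)\le v'-v$ at every pair, so the set of minimizers of $v'-v$ is closed under all actions. As $\mathcal M_0$ is communicating, $v'-v$ is constant.

*The instance $\mathcal M_1$.* Let $\pi^*$ play $0$ at $w$ and $1$ elsewhere. Its only recurrent class is $\{x,y,z\}$. By (8) with $\beta=0$, its constraint gain is $b$ and its constraint bias is $-H\chi/2$ up to a constant. This bias has span $H$.

Let $\Delta'=(\Delta-\kappa\mu)/(1+\kappa)$, which lies in $[\Delta(1-2\kappa),\Delta]$. Set

$$v(x)=v(y)=0,\qquad v(z)=-\mu-\Delta',\qquad v(w)=-\mu-2\Delta'.$$

Substitution shows that $r+Pv-v=1/2+\Delta'$ at the four pairs used by $\pi^*$. At the other four pairs, $r\le1/2$ and $Pv\le v$. So $\pi^*$ is optimal even without the constraint, $J^*=1/2+\Delta'$, and $(0,v)$ is a dual pair. The reward bias of $\pi^*$ is $v$ up to a constant, and $\mathrm{sp}(v)\le3\Delta\le1$. ∎

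### B.2 Proof of Lemma 2

Let $N$ be the number of steps in $R$, and $N_w$ the number of steps at $(w,1)$. The state $w$ is reached within $T$ steps with probability at most $\eta T$. So $\mathbb EN_w\le1/400$ in both instances.

Define the martingale $M_n=\sum_{t\le n}(\chi(s_{t+1})-P\chi(s_t,a_t))$. Summing (8) and using $\chi(s_1)=1\ge\chi(s_{T+1})$ gives

$$\mathrm{Violation}(T)\ge\tfrac12\big(\beta N+HM_T-N_w\big).\tag{9}$$

In $\mathcal M_1$, Lemma 1 gives $\mathrm{Regret}(T)\ge\Delta(T-1/4-N)$. The hypothesis therefore implies $\mathbb E_1N\ge T/2$.

*The bound in $\mathcal M_0$.* Let $\mathcal M'$ have $(\beta,p)=(0,\kappa)$. It agrees with $\mathcal M_1$ until $z$ is reached, which happens with probability at most $\kappa T=1/8$. Their trajectory laws are thus within total variation distance $1/8$.

The kernels of $\mathcal M_0$ and $\mathcal M'$ differ only on $R$. There, bounding the Kullback–Leibler divergence by the chi-squared divergence shows that each step contributes at most

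$$2\cdot\frac{(\epsilon/2H)^2}{(1-\kappa H)/(2H)}\le\frac{2\epsilon^2}H=\frac1{32T}.$$

By the chain rule and Pinsker's inequality, these two trajectory laws are also within $1/8$. Since $0\le N\le T$, we get $\mathbb E_0N\ge T/2-T/4=T/4$. By (9),

$$\mathbb E_0\mathrm{Violation}(T)\ge\frac{\epsilon T}8-\frac1{800}=\frac{\sqrt{HT}}{64}-\frac1{800}\ge\frac{\sqrt{HT}}{256}.$$

*The bound in $\mathcal M_1$.* Let $M'$ be $M$ stopped on the first arrival at $z$. By Jensen's inequality, $\mathbb E_1|M_T|\ge\mathbb E_1|M'_T|$. Before that arrival, steps outside $R$ have increment zero. Steps in $R$ have increments bounded by $2$, with conditional variance

$$1-\kappa-(1-1/H)^2\in\Big[\frac7{8H},\frac2H\Big].$$

The expected number of steps in $R$ before the arrival is at least $T/2-T/8$. Hence $\mathbb E_1(M'_T)^2\ge T/(4H)$.

For an increment $\xi$ from the current value $m$, the conditional expectation of $(m+\xi)^4-m^4$ is at most

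$$\frac2H(6m^2+8|m|+4)\le\frac2H(10m^2+8).$$

Since $\mathbb E_1(M'_t)^2\le2t/H$, summing over $t<T$ gives

$$\mathbb E_1(M_T')^4\le20(T/H)^2+16T/H\le36(T/H)^2.$$

By Hölder's inequality,

$$\mathbb E_1|M_T'|\ge\frac{(\mathbb E_1(M_T')^2)^{3/2}}{(\mathbb E_1(M_T')^4)^{1/2}}\ge\frac1{48}\sqrt{T/H}.$$

As $M_T$ has mean zero, $\mathbb E_1[M_T]_+=\frac12\mathbb E_1|M_T|$. Now (9) gives

$$\mathbb E_1[\mathrm{Violation}(T)]_+\ge\frac{\sqrt{HT}}{192}-\frac1{800}\ge\frac{\sqrt{HT}}{256}.\qquad∎$$

### B.3 Proof of Theorem 1

If $\gamma=0$, replace it by $\min\{1/2,1/\rho\}$. This shrinks the class and leaves $F$ unchanged. So assume $\gamma>0$.

For any $H\in[1,T/(16\rho)]$, take $\Delta=4\rho H/T\le1/4$. By Lemma 1, a $\rho$-adaptive learner has $\mathbb E_1\mathrm{Regret}(T)\le\rho H=\Delta T/4$. Lemma 2 therefore applies for every admissible $\lambda$.

First take $H=h$ and $\lambda=0$. Then $\mathcal M_1\in\mathcal C(h,\sigma,\gamma)$ and $\mathbb E_1[\mathrm{Violation}(T)]_+\ge\sqrt{hT}/256$. If $F<256\sqrt T$, this proves the theorem.

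Otherwise put $U=F/256$ and $H=U^2/T$. The first entry of (1) gives $H\in[1,T/(16\rho)]$. By the third entry, one of two cases holds.

*Case 1: $U\le\sqrt{\sigma T/\rho}/128$.* Take $\lambda=0$. The dual span of $\mathcal M_0$ is $8\Delta T=32\rho U^2/T\le\sigma$.

*Case 2: $U\le T/(128\gamma\rho)$.* Take $\lambda=2\Delta/\epsilon=64\rho U/T$. This is at most $1/(2\gamma)$, so it is admissible. The dual span of $\mathcal M_0$ is $\lambda H=64\rho U^3/T^2$, which is at most $\sigma$ by the second entry of (1).

In both cases $\mathcal M_0\in\mathcal C(1,\sigma,\gamma)$, its primal biases vanish, and $\mathbb E_0\mathrm{Violation}(T)\ge U/256=2^{-16}F$. The larger of our two lower bounds is at least $2^{-17}(\sqrt{hT}+F)$. ∎

### B.4 Proof of Corollary 1

We may assume $B<T/16$. Take $\Delta=1/4$, $\gamma=1/2$, $\lambda=0$ and $H=\min\{T,(T/(16B))^{1/a}\}$. Then $\mathbb E_1\mathrm{Regret}(T)\le BH^a\le\Delta T/4$. Since $\mathcal M_0$ has primal span at most $1$, Lemma 2 gives $B\ge\sqrt{HT}/256$.

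If $H=T$, we are done. Otherwise $B^{2a+1}\ge T^{a+1}/(16\cdot256^{2a})$, which implies the claim. ∎

## Appendix C. Missing proofs for Section 4

### C.1 The good event

Let $p_t=\sum_a\pi_t(a|s_t)P(\cdot|s_t,a)$ be the law of $s_{t+1}$ given $\mathcal F_t$, and define $\tilde p_t$ likewise from $\widetilde P_t$. Let $\bar r_t=\mathbb E[r_t\mid\mathcal F_t]$ and $\bar g_t=\mathbb E[g_t\mid\mathcal F_t]$. Each pair ends at most $1+\log_2T$ epochs, so there are at most $C\Gamma$ epochs.

We intersect eight events, each with failure probability at most $\delta/8$.

**(i)** *The true kernel satisfies the first constraint of (4) in every epoch.* For the empirical law $\hat p$ of $n$ independent draws from $p$,

$$\mathbb P\big(n\,\mathrm{KL}(\hat p\|p)>\iota\big)\le(n+1)^Se^{-\iota}$$

(Cover and Thomas, 2006, Theorem 11.2.1). Use $D^2\le\mathrm{KL}$ and a union bound over $(s,a,n)$. Unvisited pairs satisfy the constraint because $D^2\le2\le\iota$.

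**(ii)** *With $\xi_t=D^2(\widetilde P_t(\cdot|s_t,a_t),P(\cdot|s_t,a_t))$, we have $\sum_t\mathbb E[\xi_t|\mathcal F_t]\le2\sum_t\xi_t+4L$.* Since $\xi_t\in[0,2]$, we have $\mathbb E[e^{-\xi_t/2}|\mathcal F_t]\le\exp(-\mathbb E[\xi_t|\mathcal F_t]/4)$. The claim follows from Markov's inequality.

**(iii)** *On every interval, the sums of $\bar r_t-r_t$ and of $\bar g_t-g_t$ are at most $C\sqrt{LT}$.* This is the Azuma–Hoeffding inequality with a union bound.

**(iv)–(vii)** *The conclusions of Lemma 7 hold for $u_r$ and $u_g$ with $B=\bar H$. If $\lambda^*\ge1$, they also hold for*

$$f=(\max v-v)/\lambda^*\qquad\text{and}\qquad u_g+f,$$

*with $B=\bar H+\sigma/\lambda^*$.* When applying the lemma, we replace $u_r,u_g$ by zero in any epoch with $H_t>\bar H$. We show next that under (i) there is no such epoch.

**(viii)** *The conclusion of Lemma 8 holds for*

$$Z_t=\sum_{i<t}\big(r_i-J^*+\lambda^*(g_i-b)\big)+v(s_t).$$

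By (3), this is a supermartingale. Its increments are bounded by $a_0=1+\lambda^*+\sigma$.

### C.2 Proof of Lemma 3

By (2) and (i), the true kernel is feasible in (4) together with $\pi^*$, $J=J^*$, $H=h$ and the biases shifted to have minimum zero. Therefore

$$J_t-\rho H_t/T\ge J^*-\rho h/T.\tag{10}$$

As $J_t-J^*\le1$, this gives $H_t\le\bar H$.

By (i) and the triangle inequality for $D$, we have $\xi_t\le4\iota/(N\vee1)$, where $N$ is the count of $(s_t,a_t)$ at the start of the epoch. The $j$th play of a pair has $j\le2(N\vee1)$. Hence $\sum_t\xi_t\le8\iota SA(1+\log T)$. By joint convexity of $D^2$ and (ii),

$$\sum_tD^2(\tilde p_t,p_t)\le C\Gamma.$$

Put $e_{\circ,t}=|(\tilde p_t-p_t)u_{\circ,t}|$. Lemma 6 and the Cauchy–Schwarz inequality give

$$\sum_te_{\circ,t}\le C\sqrt{\Gamma W(u_\circ)}+C\Gamma\bar H\le CE_\circ.\tag{11}$$

The last two constraints of (4) give

$$u_{r,t}(s_t)-p_tu_{r,t}\le\bar r_t-J_t+e_{r,t},\qquad u_{g,t}(s_t)-p_tu_{g,t}\le\bar g_t-b+e_{g,t}.\tag{12}$$

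Rearranging the second inequality,

$$b-g_t\le(\bar g_t-g_t)+e_{g,t}+\big[p_tu_{g,t}-u_{g,t}(s_{t+1})\big]+\big[u_{g,t}(s_{t+1})-u_{g,t}(s_t)\big].$$

Sum over $I$. The first three terms contribute at most $CE_g$, by (iii), (11) and Lemma 7(a). The last term telescopes within each epoch and contributes at most $C\Gamma\bar H$. This proves the second inequality of (6). The same argument gives $\sum_I(J_t-r_t)\le CE_r$, and (10) then gives the first.

By (12), $u_{\circ,t}(s_t)-p_tu_{\circ,t}\le1+e_{\circ,t}$. Lemma 7(b), (11) and $\Gamma\bar H\le E_\circ$ now give

$$W(u_\circ)\le4X+C\bar HE_\circ.$$

Since $X\ge T$, the definition of $E_\circ$ yields $E_\circ^2\le C\Gamma X+C\Gamma\bar HE_\circ$. Solving this quadratic inequality proves (7). ∎

### C.3 Proof of Lemma 4

Let $G=\sigma+\rho h+C(E_r+\lambda^*E_g)$, with $C\ge1$ the constant in (6). For $t\le t'$, (6) gives

$$Z_{t'}-Z_t\ge\frac\rho T\sum_{t\le i<t'}H_i-G.$$

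So $Z$ never falls by more than $G$, while $Z_{T+1}-Z_1\ge\rho X/T-G$. Also $a_0\le G$. Lemma 8 therefore gives $\rho X/T\le CLG$. Using $T/\rho\le\sqrt T$,

$$X\le CLhT+CL\frac T\rho(\sigma+\lambda^*E_g)+CL\sqrt T\,E_r.$$

By (7), $\bar H\le2\sqrt{hT}$ and the AM–GM inequality, the last term is at most $X/2+C\Gamma L^2hT$. Subtracting $X/2$ completes the proof. ∎

### C.4 Proof of Lemma 5

Put $\tau=\sigma/\lambda^*$ and $U=\sqrt{(h+\tau)T}$. Then $0\le f\le\tau$, $\bar H+\tau\le3U$ and $T/\rho\le U$.

Average (3) over $a\sim\pi_t(\cdot|s_t)$ and divide by $\lambda^*$. This gives

$$f(s_t)-p_tf\le b-\bar g_t+1/\lambda^*\le2.\tag{13}$$

By Lemma 7(b), $W(f)\le8\tau T+C\Gamma U^2\le C\Gamma U^2$.

Now add the first inequality of (13) to the second inequality of (12). The terms $\bar g_t-b$ cancel, leaving

$$(u_{g,t}+f)(s_t)-p_t(u_{g,t}+f)\le1/\lambda^*+e_{g,t}.$$

Since $0\le u_{g,t}+f\le H_t+\tau$, Lemma 7(b) and (11) give

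$$W(u_g+f)\le\frac{4(X+\tau T)}{\lambda^*}+CUE_g+C\Gamma U^2.$$

Dividing the bound of Lemma 4 by $\lambda^*\ge1$ gives

$$\frac X{\lambda^*}\le C\Gamma L^2hT+CL\frac T\rho(\tau+E_g)\le C\Gamma L^2U^2+CLUE_g.$$

Consequently,

$$W(u_g)\le2W(u_g+f)+2W(f)\le C\Gamma L^2U^2+CLUE_g.$$

By the definition of $E_g$, we obtain $E_g^2\le C\Gamma^2L^2U^2+C\Gamma LUE_g$. Hence $E_g\le C\Gamma LU$. ∎

### C.5 Proof of Theorem 2

By (6), (7) and the AM–GM inequality,

$$\mathrm{Regret}(T)\le\rho h-\frac{\rho X}T+C\sqrt{\Gamma X}+C\Gamma\bar H\le\rho h+C\Gamma(h+T/\rho).$$

Also $\mathrm{Violation}(T)\le CE_g$. We treat the three entries of (5) in turn.

*First entry.* Since $X\le T\bar H$, (7) gives $E_g\le C\Gamma(\sqrt{hT}+T/\sqrt\rho)$.

*Second entry.* By (7) and Lemma 4,

$$E_g^2\le C\Gamma^2L^2hT+C\Gamma L\frac T\rho(\sigma+\lambda^*E_g).$$

Hence $E_g\le C\Gamma L\big(\sqrt{hT}+\sqrt{\sigma T/\rho}+\lambda^*T/\rho\big)$.

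*Third entry.* If $\lambda^*<1$, the second entry is at most $\sqrt{\sigma T/\lambda^*}+\sqrt T$, so the previous bound suffices. If $\sigma/\lambda^*>T$, the third entry exceeds $T$ and the claim is trivial. In the remaining case, apply Lemma 5.

Finally, let $m$ be the minimum in (5). It is at most the first entry of (1). It is at most the third entry of (1) because $\lambda^*\le1/\gamma$. For the second entry of (1), at least one of the following holds.

- $m\le2\lambda^*T/\rho$. Combined with $m^2\le\sigma T/\lambda^*$, this gives $m^3\le2\sigma T^2/\rho$. (If $\lambda^*=0$, then $m=0$ in this case.)
- $m\le2\sqrt{\sigma T/\rho}$. Combined with $m\le T$, this gives $m^3\le4\sigma T^2/\rho$.

Thus $m\le2F$. ∎

### C.6 Proofs of Corollaries 2 and 3

*Corollary 2.* The lower bound is Theorem 1. For the upper bound, run Algorithm 1 with parameters $\rho/3$ and $\delta=1/T$. On a CMDP with primal span at most $h'$, its expected regret is at most

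$$\rho h'/3+C\Gamma(h'+3T/\rho)+1.$$

For fixed $S$ and $A$ we have $\Gamma=\mathcal O(\log^2T)$, so this is at most $\rho h'$ when $c$ is large. The learner is thus $\rho$-adaptive. Theorem 2 bounds its violation, and the failure event adds at most $1$ to the expectation. ∎

*Corollary 3.* Take any dual pair, and average the slack in (3) under the stationary state–action distribution of $\pi^*$. The result is $-\lambda^*(J_g^*-b)\le0$. Since the slack is nonnegative, it vanishes on the support of this distribution, and $\lambda^*(J_g^*-b)=0$.

Every state has positive mass. Comparing with (2), the function $v-v_r^*-\lambda^*v_g^*$ is harmonic for an irreducible chain, and hence constant. We may therefore take $\sigma=(1+\lambda^*)h$.

If $\lambda^*\ge1$, the third entry of (5) is at most $\sqrt{2hT}$. If $\lambda^*<1$, the second entry is at most $\sqrt{2hT}+\sqrt T$. Theorem 2 gives the claim. ∎

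## Appendix D. Auxiliary lemmas

**Lemma 6.** *For distributions $p,q$ on $\mathcal S$ and $u:\mathcal S\to\mathbb R$,*

$$|(q-p)u|\le2D(p,q)\sqrt{\mathrm{Var}_p(u)}+\mathrm{sp}(u)\,D^2(p,q).$$

*Proof.* Write $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$. Pair this with $u-pu$, and apply the Cauchy–Schwarz inequality to the first term. ∎

**Lemma 7.** *Let $B>0$ be deterministic. Let $y_t:\mathcal S\to[0,B]$ be $\mathcal F_t$-measurable and unchanged within each epoch. With probability at least $1-\delta/8$, both of the following hold.*

*(a) For every interval $I$, $\ \sum_{t\in I}(p_ty_t-y_t(s_{t+1}))\le C\big(\sqrt{LW(y)}+LB\big)$.*

*(b) $W(y)\le4\sum_t\|y_t\|_\infty\,[y_t(s_t)-p_ty_t]_++C\Gamma B^2$.*

*Proof.* We use the following form of Freedman's inequality (Beygelzimer et al., 2011, Theorem 1). Let $d_t$ be martingale differences with $|d_t|\le B'$, and fix $\theta\in(0,1/B']$. With probability at least $1-e^{-\ell}$,

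$$\sum_td_t\le\theta\sum_t\mathbb E[d_t^2\mid\mathcal F_t]+\ell/\theta.$$

For (a), take $\ell=CL$ and a union bound over all intervals and over $\theta=2^{-j}/B$ with $0\le j\le\lceil\log_2T\rceil$. Since $W(y)\le TB^2$, the best of these values of $\theta$ gives the claim.

For (b), write the conditional variance at step $t$ as

$$\big[p_t(y_t^2)-y_t(s_{t+1})^2\big]+\big[y_t(s_{t+1})^2-y_t(s_t)^2\big]+\big[y_t(s_t)^2-(p_ty_t)^2\big].$$

The first bracket is a martingale difference bounded by $B^2$. Squaring is $2B$-Lipschitz on $[0,B]$, so its conditional variances sum to at most $4B^2W(y)$. Taking $\theta=1/(8B^2)$ bounds its sum by $W(y)/2+CLB^2$.

The second bracket telescopes within each epoch and sums to at most $C\Gamma B^2$. The third is at most $2\|y_t\|_\infty[y_t(s_t)-p_ty_t]_+$. Rearranging gives (b). ∎

**Lemma 8.** *Let $Z_1,\dots,Z_{T+1}$ be a supermartingale with $|Z_{t+1}-Z_t|\le a_0$, where $a_0>0$ is deterministic. Let $Q=\max_{t\le t'}(Z_t-Z_{t'})$. With probability at least $1-\delta/8$,*

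$$Z_{T+1}-Z_1\le CL\,(a_0+Q).$$

*Proof.* Fix $a\ge a_0$. Let $t_0=1$. Let $t_{j+1}$ be the first time after $t_j$ at which $|Z_t-Z_{t_j}|>a$, or $T+1$ if there is none. Each stage changes $Z$ by at most $2a$ in absolute value.

Call a stage a *rise* if it increases $Z$ by more than $a$. If $q$ is the conditional probability of a rise, optional stopping gives $0\ge qa-2a(1-q)$. So $q\le2/3$.

On the event $Q\le a$, a stage that is not a rise ends at time $T+1$. Hence $Q\le a$ and $Z_{T+1}-Z_1>2an$ together force the first $n$ stages to be rises. This has probability at most $(2/3)^n$.

Take $n=\lceil CL\rceil$ and a union bound over $a=2^ja_0$ with $0\le j\le\lceil\log_2T\rceil$. Since $Q\le Ta_0$, one of these values satisfies $Q\le a\le2(a_0+Q)$. The claim follows. ∎
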